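\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{topsep=1mm,noitemsep}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\algtext*{EndFor}

\newcommand{\obj}{\textup{obj}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newenvironment{cpf}[1][]
{\begin{trivlist} \item[] {\em #1.}}
{$\hfill\diamond$ \end{trivlist}}

\begin{document}

\title{On the complexity of binary polynomial optimization over hypergraphs without long $\beta$-cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary Polynomial Optimization (BPO) asks for a binary point at which a given polynomial is largest.
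Del Pia and Di Gregorio showed that BPO is solvable in strongly polynomial time when the hypergraph of the monomials has no $\beta$-cycle.
We show that only long $\beta$-cycles need to be excluded: for every fixed $\ell$, there is a strongly polynomial-time algorithm for the instances whose $\beta$-cycles have length at most $\ell$.
The number of $\beta$-cycles, the way they overlap, the degree of the polynomial and its coefficients are all unrestricted, and no decomposition is required in the input.
Bounded $\beta$-cycle length is strictly more general than bounded nest-set width and bounded nest-set gap, two tractable extensions of $\beta$-acyclicity found since.
Instead of eliminating variables, our algorithm repeatedly splices together the members of a polynomial-size pool of binary vectors.
We also prove that the degree of the running time must grow with $\ell$, unless $\mathrm{FPT}=\mathrm{W}[1]$.
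\end{abstract}

\section{Introduction}

A polynomial in binary variables is conveniently described by a \emph{hypergraph} $G=(V,E)$, with a \emph{node} in $V$ for each variable and an \emph{edge} in $E$ for each monomial.
Edges are non-empty subsets of $V$, and we allow loops and parallel edges.
Given $G$ and a \emph{profit} vector $p\in\mathbb{Z}^{V\cup E}$, the \emph{binary polynomial optimization} problem is
\begin{equation}\label{pb}
\tag{BPO}
\begin{aligned}
\max & \quad \obj(x):=\sum_{v \in V} p_v x_v + \sum_{e \in E} p_e \prod_{v \in e} x_v \\
\text{s.t. } &\quad x \in \{0,1\}^V.
\end{aligned}
\end{equation}
This problem contains Max-Cut.
We are interested in conditions on $G$ alone that make it tractable for all profit vectors.

Two kinds of conditions are known.
The first asks for a decomposition of small width.
Examples are bounded treewidth of the co-occurrence graph \cite{CraHanJau90}, logarithmic treewidth of the incidence graph \cite{CapdPDiG}, and, when a decomposition is supplied, bounded mim-width of the incidence graph \cite{SaeTelVat15}.
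The second kind restricts the cycles of $G$.
Del Pia and Di Gregorio \cite{dPDiG23} gave a strongly polynomial-time algorithm for $\beta$-acyclic hypergraphs, and proved that \eqref{pb} is NP-hard on the larger class of $\alpha$-acyclic hypergraphs.
Related results on $\beta$-acyclic instances concern model counting and Max-SAT \cite{BraCapMen15}, extended formulations \cite{dPKha24}, and cardinality constraints \cite{CapdPDiG}.

Several later works go past $\beta$-acyclicity.
Lanzinger \cite{Lan21} introduced the nest-set width.
Del Pia and Khajavirad \cite{dPKhaBeyond} solved \eqref{pb} in polynomial time for bounded nest-set width, and gave polynomial-size extended formulations under the weaker assumption of bounded nest-set gap.
Capelli and Irwin \cite{CapIrw24} studied counting problems under another relaxation of nest-set width, the $\beta$-hyperorder width.
Boros \cite{Bor26} solved \eqref{pb} on locally union-bounded hypergraphs, which include both the $\beta$-acyclic ones and those of bounded treewidth.
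Like the algorithm in \cite{dPDiG23}, all these results depend on a good order in which to eliminate the variables.
The point-width of Carbonnel, Romero and \v{Z}ivn\'y \cite{CarRomZiv20} also extends $\beta$-acyclicity, and their algorithm takes a decomposition as part of the input.

\subsection{A strongly polynomial-time algorithm for bounded $\beta$-cycle length}

Let $\lambda\ge3$.
Distinct nodes $v_1,\dots,v_\lambda$ and distinct edges $e_1,\dots,e_\lambda$ form a \emph{$\beta$-cycle of length $\lambda$} if $e_i\cap\{v_1,\dots,v_\lambda\}=\{v_i,v_{i+1}\}$ for every $i$, with indices modulo $\lambda$.
A hypergraph with no $\beta$-cycle is \emph{$\beta$-acyclic}.
Our main result says that short $\beta$-cycles are harmless, however many there are.

\begin{theorem}\label{thm:main}
For every fixed integer $\ell\ge2$, problem \eqref{pb} can be solved in strongly polynomial time over the hypergraphs $G=(V,E)$ with no $\beta$-cycle of length greater than $\ell$.
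The number of operations is $(|V|+|E|)^{O_\ell(1)}$, and profits are only added and compared.
\end{theorem}

The proof is in Section~\ref{sec:alg}.
The case $\ell=2$ is the class of $\beta$-acyclic hypergraphs treated in \cite{dPDiG23}.
We know of no earlier polynomial-time algorithm even for $\ell=3$.

A hypergraph of nest-set gap $\gamma$ has no $\beta$-cycle longer than $\gamma+3$.
Hence Theorem~\ref{thm:main} covers bounded nest-set width and bounded nest-set gap.
For the latter it also removes the need for an elimination order, which matters because the complexity of recognizing bounded nest-set gap was left open in \cite{dPKhaBeyond}.
Already for $\ell=4$, the theorem applies to hypergraphs that have unbounded nest-set gap, have incidence treewidth linear in $|V|$, and are not locally union-bounded.
These comparisons are proved in Section~\ref{sec:compare}.
A long cycle graph has treewidth two, so our condition is incomparable with bounded treewidth and with the condition of \cite{Bor26}.

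Theorem~\ref{thm:main} also applies to covering problems.
Given weights $c\in\mathbb{Z}_+^V$, set $p_v:=c_v$ and $p_e:=-1-\sum_v c_v$.
The zero entries of an optimal solution then form a minimum-weight set of nodes meeting every edge.
Thus weighted set covering is strongly polynomial for $0/1$ matrices that do not contain, as a submatrix, the incidence matrix of a cycle of length greater than $\ell$.
For $\ell=2$ this is the classical case of totally balanced matrices \cite{HofKolSak85}.

The result has two limitations.
Unlike \cite{dPKhaBeyond}, we neither construct an extended formulation nor allow complemented variables in the monomials.
Moreover, the exponent is very large, and on $\beta$-acyclic instances the algorithm of \cite{dPDiG23} is far faster.

\subsection{The dependence on the cycle length}

One may ask whether $\ell$ can be moved out of the exponent in Theorem~\ref{thm:main}.
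Under standard assumptions it cannot, as we show in Section~\ref{sec:hard}.

\begin{theorem}\label{thm:hard}
Problem \eqref{pb} is $\mathrm{W}[1]$-hard when parameterized by an upper bound $\ell$ on the length of the $\beta$-cycles.
Under the Exponential Time Hypothesis, there is no function $f$ such that instances of size $N$ can be solved in time $f(\ell)N^{o(\ell)}$.
\end{theorem}

\section{A strongly polynomial-time algorithm for bounded $\beta$-cycle length}
\label{sec:alg}

We begin with an informal account of the method.
Suppose that we know some entries of an optimal solution $x^*$.
A node with value one can be removed, and a node with value zero can be removed together with all edges containing it.
What remains may fall apart into independent subproblems.
Our algorithm tries all removals that have a constant-size description.
It does not recurse on the subproblems, since the descriptions would then accumulate.
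It solves each of them by copying from the best vector in a pool computed in the previous round.

The analysis identifies certain subproblems, called territories, that are eventually solved correctly.
A territory comes with a bounded number of connected sets outside it, which account for its boundary.
When a territory is split, each part is placed in a smaller territory, and the neighboring regions account for the new boundary.
The absence of long cycles then lets us discard enough old sets to keep their number bounded.
Territories depend on $x^*$, and the algorithm never computes them.

\subsection{Description of the algorithm}

The \emph{incidence graph} $I$ of $G$ is the bipartite graph with sides $V$ and $E$ in which $v$ is adjacent to $e$ when $v\in e$.
We call the elements of $V\cup E$ \emph{vertices}, and keep the words node and edge for the elements of $V$ and $E$.
Let $n:=|V|+|E|$.

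For a set $T$ of vertices, $N(T)$ is the set of vertices outside $T$ with a neighbor in $T$, and $N[T]:=T\cup N(T)$.
The set $T$ is \emph{connected} if it is non-empty and $I[T]$ is connected.
The \emph{components} of $T$ are the vertex sets of the components of $I[T]$.
Two sets $T,T'$ \emph{touch} if $N[T]\cap T'\ne\emptyset$, and are \emph{anticomplete} otherwise.
In particular, two vertices touch if they are equal or adjacent.

A set of vertices is \emph{$r$-simple} if it is a union of at most $r$ sets, each of which is a single vertex or has the form $\bigcap_{u\in R}N(u)$ with $1\le|R|\le r$.
The union of an $r$-simple set and an $r'$-simple set is $(r+r')$-simple.
A \emph{$k$-guess} is a pair $(U,Q)$, where $U$ is $k$-simple and $Q$ is a set of at most $k$ nodes of $U$.

With a set $T$ of vertices we associate the polynomial
$$
\obj_T(x):=\sum_{v\in T\cap V}p_vx_v+\sum_{e\in T\cap E}p_e\prod_{v\in e\cap T}x_v ,
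$$
which depends only on the restriction $x|_T$ of $x$ to the nodes of $T$.
Fix an ordering of $V$.
Of two distinct vectors in $\{0,1\}^{T\cap V}$, the \emph{better} one is the one with the larger value of $\obj_T$ or, in case of a tie, the lexicographically larger one.

\begin{algorithm}[H]
\caption{\texttt{Splice}$(G,p,k)$}
\begin{algorithmic}[1]
\State Let $\cX_0$ contain only the zero vector of $\{0,1\}^V$.
\For{$i=1,\dots,n+1$}
  \For{every $k$-guess $(U,Q)$}
    \State Set $x_v:=0$ for $v\in Q$, and $x_v:=1$ for all other nodes $v\in U$.\label{line:fix}
    \For{every component $T$ of $(V\cup E)\setminus U$}
      \State Let $x|_T$ be the best vector in $\{x'|_T : x'\in\cX_{i-1}\}$.\label{line:copy}
    \EndFor
    \State Set $x^{i,U,Q}:=x$.
  \EndFor
  \State Set $\cX_i:=\{x^{i,U,Q} : (U,Q)\text{ is a $k$-guess}\}$.
\EndFor
\State \Return $x^{n+1,\emptyset,\emptyset}$.
\end{algorithmic}
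\end{algorithm}

\begin{example}
We illustrate why simple sets involve intersections.
Suppose that $G$ has many edges $e_j=A\cup\{z_j\}$, where $A$ is large and each $z_j$ is attached to its own portion of the hypergraph.
Suppose that an optimal solution is one on $A$ and zero on every $z_j$.
No $e_j$ can be fixed entirely to one, and there are too many nodes $z_j$ to list.
However, $A=N(e_1)\cap N(e_2)$ is $2$-simple, and the guess $(A,\emptyset)$ separates the portions from each other.
$\hfill\diamond$
\end{example}

\subsection{Consequences of the absence of long cycles}
\label{sec:tools}

For the rest of Section~\ref{sec:alg} we assume that $G$ has no $\beta$-cycle longer than $\ell$, and we set
$$t:=2\ell,\qquad q:=t+1.$$
The $\beta$-cycles of length $\lambda\ge 3$ are exactly the induced cycles of $I$ with $2\lambda$ vertices.
Hence \emph{every induced cycle of $I$ has at most $t$ vertices}.
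This subsection uses nothing else about the bipartite graph $I$, so its results also hold in every induced subgraph of $I$.

A \emph{ring} is a cyclic sequence of connected sets in which two terms touch exactly when they are consecutive.
The next observation is essentially the one on blob graphs in \cite{GarEtAl21}.

\begin{proposition}\label{prop:ring}
Every ring has at most $t$ terms.
\end{proposition}

\begin{proof}
Suppose that there is a ring $B_1,\dots,B_\lambda$ with $\lambda>t\ge4$, and choose it with $\sum_i|B_i|$ minimum.
We may replace $B_i$ by a shortest path in $I[B_i]$ from $N[B_{i-1}]$ to $N[B_{i+1}]$.
By minimality, $B_i$ is such a path.
So it is induced, only its first vertex is in $N[B_{i-1}]$, and only its last vertex is in $N[B_{i+1}]$.
If $u\in B_i\cap B_{i+1}$, then $u$ and all its neighbors are in $N[B_{i+1}]$.
This forces $B_i=\{u\}$, so $B_{i-1}$ touches $B_{i+1}$, which is impossible.
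Thus the paths are disjoint, and together they form an induced cycle with more than $t$ vertices.
\end{proof}

An induced path from $a$ to $b$ is \emph{long} if it has at least $t$ interior vertices.
Its \emph{head} is then the set of its first $t$ interior vertices.

\begin{proposition}\label{prop:heads}
The heads of any two long induced paths from $a$ to $b$ touch.
\end{proposition}

\begin{proof}
Let the paths be $a,u_1,u_2,\dots$ and $a,u'_1,u'_2,\dots$.
Both end in $b$, so we can choose $i,j\ge1$ such that $u_i$ touches $u'_j$ and $i+j$ is minimum.
If the heads do not touch, we may assume that $i>t$.
We have $u_i\ne u'_j$, as otherwise $u_{i-1}$ touches $u'_j$.
By minimality, $a,u_1,\dots,u_i,u'_j,\dots,u'_1$ is an induced cycle with more than $t$ vertices.
\end{proof}

We use the following theorem of Kosowski, Li, Nisse and Suchan.

\begin{theorem}[\cite{KosEtAl15}]\label{thm:klns}
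Let $t\ge3$.
A graph with no induced cycle on more than $t$ vertices has a tree decomposition in which every bag is contained in $N[D]$ for some set $D$ of at most $t-1$ vertices.
\end{theorem}

\begin{proposition}\label{prop:dom}
Let $\cF$ be a family of connected sets with no $m$ pairwise anticomplete members.
Then there is a set $D$ of at most $mt$ vertices such that $N[D]$ meets every member of $\cF$.
\end{proposition}

\begin{proof}
In the decomposition of Theorem~\ref{thm:klns}, the bags meeting a member of $\cF$ form a subtree.
Touching sets meet a common bag, so no $m$ of these subtrees are pairwise disjoint.
Root the tree.
Repeatedly choose a subtree whose top bag is deepest, select that bag, and discard all subtrees containing it.
The chosen subtrees are pairwise disjoint, so fewer than $m$ bags are selected.
Their union meets every member of $\cF$.
\end{proof}

\begin{proposition}\label{prop:array}
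There is an integer $m=m(\ell)\ge2$ with the following property.
Let $O_1,\dots,O_m,C_1,\dots,C_m$ be pairwise anticomplete connected sets, and let $u_{ij}\in N(O_i)\cap N(C_j)$ for all $i,j$.
Then some $u_{ij}$ has neighbors in more than $q+1$ of these $2m$ sets.
\end{proposition}

\begin{proof}
Let $h:=4q^2(q+1)+1$.
By the bipartite Ramsey theorem, we can choose $m$ so that every two-colored $m\times m$ array has a monochromatic $h\times h$ subarray.
Suppose that the conclusion fails.
After renumbering, the vertices $u_{ij}$ with $i,j\le h$ are on the same side of $I$, so no two are adjacent.
None of them belongs to one of the $2m$ sets, since these are pairwise anticomplete.

Choose $i_1,\dots,i_q,j_1,\dots,j_q$ independently and uniformly in $\{1,\dots,h\}$, and consider the cyclic sequence
$$
O_{i_1},\ \{u_{i_1j_1}\},\ C_{j_1},\ \{u_{i_2j_1}\},\ O_{i_2},\ \{u_{i_2j_2}\},\ \dots,\ C_{j_q},\ \{u_{i_1j_q}\}.
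$$
Take one of its $2q$ vertices $u$, and a term $O_i$ or $C_j$ that is not next to $\{u\}$ in the sequence.
The index of this term is independent of $u$, so $u$ has a neighbor in it with probability at most $(q+1)/h$.
There are fewer than $4q^2$ such events, so for some choice none occurs.
For this choice the indices $i_1,\dots,i_q$ are distinct, and so are $j_1,\dots,j_q$ and the $2q$ vertices, since any coincidence would cause one of the events.
The sequence is therefore a ring, contrary to Proposition~\ref{prop:ring}.
\end{proof}

A family $\cS$ of subsets of a finite set $X$ \emph{shatters} $Y\subseteq X$ if every subset of $Y$ equals $Y\cap S$ for some $S\in\cS$.
Its \emph{VC-dimension} is the largest size of a shattered set.
We need three standard facts, the first of which is the theorem of Vapnik and Chervonenkis.

\begin{theorem}[{\cite{VapChe71}, \cite[Chapter 10]{Mat02}}]\label{thm:vc}
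Let $\cS$ have VC-dimension at most $d$.
\begin{enumerate}[label=(\roman*)]
\item For every $\varepsilon>0$ there is $M$, depending only on $d$ and $\varepsilon$, such that $M$ independent samples $u_1,\dots,u_M$ from any probability measure $\mu$ on $X$ satisfy
$$\Ex\,\max_{S\in\cS}\Bigl|\tfrac1M|\{i:u_i\in S\}|-\mu(S)\Bigr|\le\varepsilon.$$
\item The dual family, which consists of the sets $\{S\in\cS:u\in S\}$ for $u\in X$, has VC-dimension less than $2^{d+1}$.
\item The singletons of $X$ and the intersections of at most $s$ members of $\cS$ form a family whose VC-dimension is bounded in terms of $d$ and $s$.
\end{enumerate}
\end{theorem}

\emph{The family of all neighborhoods $N(u)$ has VC-dimension at most $\ell$.}
Indeed, a shattered set $\{u_1,\dots,u_{\ell+1}\}$ would lie on one side of $I$.
Together with vertices whose neighborhoods cut out the cyclically consecutive pairs $\{u_i,u_{i+1}\}$, it would induce a cycle with $2\ell+2$ vertices.

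The next statement combines the minimax theorem with sampling, in the manner of Alon and Kleitman \cite{AloKle92}.

\begin{proposition}\label{prop:alt}
For all $d$ and $\delta>0$ there is $M$ with the following property.
Let $\cS$ be a non-empty family of subsets of a finite set $X$, of VC-dimension at most $d$, and let $\Pi$ be a finite family of probability measures on $X$.
Then at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item the union of some at most $M$ members of $\cS$ meets the support of every $\pi\in\Pi$;
\item the average $\alpha$ of some non-empty list of at most $M$ members of $\Pi$ satisfies $\alpha(S)\le\delta$ for all $S\in\cS$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $\Pi\neq\emptyset$.
Let $M_1$ and $M_2$ be given by Theorem~\ref{thm:vc}(i) for $\varepsilon=\delta/2$ and for the dimensions $d$ and $2^{d+1}$, respectively.
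Set $M:=\max\{M_1,M_2\}$.

Suppose that a convex combination $\bar\pi$ of $\Pi$ has $\bar\pi(S)\le\delta/2$ for all $S\in\cS$.
Independently for $i=1,\dots,M_1$, draw $\pi_i$ according to the coefficients of $\bar\pi$, and then draw $u_i$ from $\pi_i$.
The $u_i$ are independent samples from $\bar\pi$.
Conditioning on the $\pi_i$ and using the convexity of the maximum, we get
$$
\Ex\,\max_{S\in\cS}\tfrac1{M_1}\sum_i\pi_i(S)\ \le\ \Ex\,\max_{S\in\cS}\tfrac1{M_1}|\{i:u_i\in S\}|\ \le\ \delta .
$$
So (b) holds.

Otherwise, the minimax theorem gives a random member $S$ of $\cS$ with $\Ex\,\pi(S)>\delta/2$ for all $\pi\in\Pi$.
The support of each $\pi$ then contains a point $u$ with $\Pr[u\in S]>\delta/2$.
By Theorem~\ref{thm:vc}(i) for the dual family, some $M_2$ members of $\cS$ cover all such points.
So (a) holds.
\end{proof}

\begin{proposition}\label{prop:common}
There is $c=c(\ell)$ with the following property.
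If $O_1,\dots,O_q$ are pairwise anticomplete connected sets, then there is a set $R\subseteq\bigcup_iO_i$ of size at most $c$ such that every vertex of $\bigcap_iN(O_i)$ has a neighbor in $R$.
\end{proposition}

\begin{proof}
It suffices to treat the set $X$ of the vertices of $\bigcap_iN(O_i)$ on one side of $I$.
Apply Proposition~\ref{prop:alt} with $\delta:=1/(2q^2t)$ to the sets $N(y)\cap X$, for $y\in\bigcup_iO_i$, and to the point masses on $X$.
In case (a) we are done.
In case (b) we get a probability measure $\alpha$ on $X$ with $\alpha(N(y)\cap X)\le\delta$ for all $y\in\bigcup_iO_i$.
In particular, every vertex has measure at most $\delta$.

For distinct $a,b\in X$ and each $i$, fix a shortest path $P_i(a,b)$ from $a$ to $b$ with interior in $O_i$.
As $a$ and $b$ are not adjacent, $P_i(a,b)$ and $P_j(a,b)$ form an induced cycle when $i\ne j$.
So each of these paths has at most $t$ vertices.

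Draw $a_1,\dots,a_q$ independently from $\alpha$, and read indices modulo $q$.
Two of them coincide with probability at most $q^2\delta$.
For $j\notin\{i,i+1\}$, the vertex $a_j$ is independent of $(a_i,a_{i+1})$.
Hence the probability that $a_i\neq a_{i+1}$ and $a_j$ has a neighbor in the interior of $P_i(a_i,a_{i+1})$ is at most $t\delta$.
Since $q^2\delta+q^2t\delta<1$, some outcome avoids all these events.
The paths $P_i(a_i,a_{i+1})$ then form an induced cycle with at least $2q$ vertices, a contradiction.
\end{proof}

\subsection{Cuts compatible with the optimal solution}

Let $x^*$ be the lexicographically largest optimal solution to \eqref{pb}.
A \emph{zero} is a node $z$ with $x^*_z=0$.
A set $T$ of vertices is \emph{closed} if $N(T)$ contains no zero, and every edge in $N(T)$ contains a zero that is not in $T$.
A set $A$ is \emph{safe} for a set $C$ if every vertex of $A\cap C$ is a node and is not a zero.

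\begin{proposition}\label{prop:closed}
Let $C$ be a closed set.
\begin{enumerate}[label=(\roman*)]
\item The vector $x^*|_C$ is the best vector in $\{0,1\}^{C\cap V}$.
\item If $A$ is safe for $C$ and $Q$ is a set of zeros in $C$, then every component of $C\setminus(A\cup N[Q])$ is closed.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Consider the binary vectors $x$ that agree with $x^*$ outside $C$.
If $e\in C$, then the nodes of $e$ outside $C$ lie in $N(C)$ and have value one.
If $e\notin C$ and $e$ has a node in $C$, then $e\in N(C)$ and its monomial vanishes.
Hence $\obj(x)-\obj_C(x)$ is the same for all these vectors.
A vector better than $x^*|_C$ would thus contradict the choice of $x^*$.

(ii) Let $T$ be such a component and let $u\in N(T)$.
We have $u\notin Q$, because $T$ avoids $N(Q)$.
So $u$ lies in $N(C)$, in $A\cap C$, or in $N(Q)$.
In each case $u$ is either a node that is not a zero, or an edge containing a zero outside $T$.
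\end{proof}

An \emph{$r$-cut} of $C$ is a pair $(A,Q)$, where $A$ is $r$-simple and safe for $C$, and $Q$ is a set of at most $r$ zeros in $C$.
Its \emph{parts} are the components of $C\setminus(A\cup N[Q])$.
The \emph{union} $(A\cup A',Q\cup Q')$ of an $r$-cut and an $r'$-cut is an $(r+r')$-cut.
The following is the first of our two main structural results.

\begin{proposition}\label{prop:hit}
For every $m$ there is a positive integer $w=w(\ell,m)$ with the following property.
Let $C$ be a set of vertices, and let $\cF$ be a family of connected subsets of $C$, each containing a node, with no $m$ pairwise anticomplete members.
Then $C$ has a $w$-cut $(A,Q)$ such that $A\cup N[Q]$ meets every member of $\cF$.
\end{proposition}

\begin{proof}
We may assume that $\cF\ne\emptyset$.
In this proof, ``bounded'' means bounded in terms of $\ell$ and $m$.
An \emph{$s$-piece} is a subset of $C$ of one of three types:
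\begin{enumerate}
\item a single vertex;
\item $C\cap N(z)$, for a zero $z\in C$;
\item $C\cap\bigcap_{e\in R}N(e)$, for a set $R$ of edges with $1\le|R|\le s$, provided that this intersection contains no zero.
\end{enumerate}
By Theorem~\ref{thm:vc}(iii), the VC-dimension of the $s$-pieces is bounded in terms of $\ell$ and $s$.

It suffices to meet all members of $\cF$ with a bounded number of $s$-pieces, for a bounded $s$.
To turn the pieces into a cut, put $z$ in $Q$ for each piece of type~2, and put $\bigcap_{e\in R}N(e)$ in $A$ for each piece of type~3.
A single node goes in $Q$ if it is a zero, and in $A$ otherwise.
For a single edge $e$, put in $Q$ a zero of $e\cap C$ if there is one.
If there is none, put $N(e)$ in $A$.
This is enough, because a member of $\cF$ that contains $e$ is connected and contains a node, so it meets $N(e)$.

From now on we work in the graph $I[C]$, and all neighborhoods, paths and zeros are taken there.

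\begin{claim}\label{claim:dense}
For every $\kappa>0$ there are $s$ and $\delta>0$, depending only on $\ell$ and $\kappa$, with the following property.
If a probability measure $\mu$ on $C$ gives measure at most $\delta$ to every $s$-piece, then two independent samples from $\mu$ touch with probability less than $\kappa$.
\end{claim}

\begin{cpf}[Proof of Claim~\ref{claim:dense}]
Let $\varepsilon:=\kappa/10$, let $s$ be the sample size in Theorem~\ref{thm:vc}(i) for $d=\ell$ and this $\varepsilon$, and let $\delta:=\varepsilon2^{-s}$.
There is a list of $s$ vertices such that, for every vertex $v$, the fraction of the list lying in $N(v)$ differs from $\mu(N(v))$ by at most $\varepsilon$.

Call a node $v$ \emph{heavy} if $\mu(N(v))>3\varepsilon$.
A heavy node is adjacent to more than $2\varepsilon s$ entries of the list.
A zero $z$ is adjacent to at most $2\varepsilon s$ entries, since $N(z)$ is a piece.
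Therefore the common neighborhood of the entries adjacent to a heavy node $v$ contains $v$ and no zero, and so it is an $s$-piece.
It follows that the heavy nodes are covered by at most $2^s$ pieces, and have total measure at most $\varepsilon$.

Two independent samples are equal with probability at most $\delta\le\varepsilon$.
They are adjacent with probability $2\sum_{v\in C\cap V}\mu(v)\mu(N(v))\le2(3\varepsilon+\varepsilon)$.
The sum is at most $9\varepsilon<\kappa$.
\end{cpf}

\begin{claim}\label{claim:long}
For any distinct $a,b\in C$, a bounded number of $s'$-pieces, with $s'$ bounded, meet the heads of all long induced paths from $a$ to $b$.
\end{claim}

\begin{cpf}[Proof of Claim~\ref{claim:long}]
Let $s'$ and $\delta'$ be given by Claim~\ref{claim:dense} for $\kappa=1/t^2$.
Apply Proposition~\ref{prop:alt}, with $\delta'$, to the $s'$-pieces and the uniform measures on the heads.
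By Proposition~\ref{prop:heads}, two independent samples from an average of these measures touch with probability at least $1/t^2$.
So Claim~\ref{claim:dense} excludes (b), and (a) holds.
\end{cpf}

Now set
$$L:=mt,\qquad \kappa:=\frac{L^{-q^2}}{4t^2q^2}.$$
Let $s$ and $\delta$ be given by Claim~\ref{claim:dense} for this $\kappa$, and let $M$ be given by Proposition~\ref{prop:alt} for the $s$-pieces and $\delta$.
We may assume that no union of at most $M$ $s$-pieces meets all members of $\cF$.

We first construct a measure $\alpha$ that is small on every piece.
Let $S$ be any union of at most $M$ $s$-pieces.
Proposition~\ref{prop:dom}, applied in $I[C\setminus S]$, gives a set $D_S\subseteq C\setminus S$ of size at most $L$ such that $N[D_S]$ meets every member of $\cF$ disjoint from $S$.
There is such a member, so $D_S\ne\emptyset$.
Apply Proposition~\ref{prop:alt} to the uniform measures on the sets $D_S$.
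Outcome (a) is impossible, since each $S$ misses $D_S$.
We thus get $S_1,\dots,S_{M'}$, with $M'\le M$, such that the average $\alpha$ of the uniform measures on $D_{S_1},\dots,D_{S_{M'}}$ gives measure at most $\delta$ to every $s$-piece.
The support $Y$ of $\alpha$ has at most $ML$ vertices.

Let $S^*$ be the union of $S_1,\dots,S_{M'}$, of $Y$, and of the pieces given by Claim~\ref{claim:long} for all ordered pairs of distinct vertices of $Y$.
This is a union of a bounded number of $\max\{s,s'\}$-pieces.
It remains to meet the family $\cF^*$ of the members of $\cF$ that are disjoint from $S^*$.

Let $F\in\cF^*$.
For each $i$, the set $F$ meets $N[D_{S_i}]$ but not $D_{S_i}$, so $N(F)$ contains a vertex of $D_{S_i}$.
Hence
\begin{equation}\label{eq:mass}
\alpha(N(F))\ge 1/L.
\end{equation}
For $a,b\in Y\cap N(F)$ we fix a non-empty set $W(F,a,b)\subseteq F$, of size at most $t$, whose union with $\{a,b\}$ is connected.
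If $a$ and $b$ touch, we take one neighbor of $a$ in $F$.
Otherwise we take the interior of a shortest path from $a$ to $b$ through $F$.
This path is induced, and it is not long because $F$ avoids $S^*$.
Let $\pi_F$ be the distribution of a uniformly random vertex of $W(F,a,b)$, where $a$ and $b$ are drawn independently from $\alpha$ conditioned on $N(F)$.
The support of $\pi_F$ lies in $F$.

Apply Proposition~\ref{prop:alt} to the $s$-pieces and the measures $\pi_F$, for $F\in\cF^*$.
In case (a) the proof is complete.
Suppose that (b) holds.
Then there is a random member $F$ of $\cF^*$ such that $\pi:=\Ex\,\pi_F$ gives measure at most $\delta$ to every $s$-piece.
The same is true of $\mu:=(\alpha+\pi)/2$.
By Claim~\ref{claim:dense}, two independent samples from $\mu$ touch with probability less than $\kappa$.
We derive a contradiction by building a ring with $q$ terms.

Draw $a$ and $b$ from $\alpha$, independently of each other and of $F$.
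Let $B(F,a,b):=W(F,a,b)\cup\{a,b\}$ if $a,b\in N(F)$, and $B(F,a,b):=\emptyset$ otherwise.
For every vertex $u$,
$$\Pr[u\in B(F,a,b)]\le2\alpha(u)+t\pi(u)\le2t\mu(u).$$
So two independent copies of this random set touch with probability less than $4t^2\kappa$.

Take copies $F_1,\dots,F_q$ of $F$ and samples $a_1,\dots,a_q$ from $\alpha$, all independent.
Set $B_i:=B(F_i,a_i,a_{i+1})$, with indices modulo $q$.
Two non-consecutive sets $B_i,B_j$ are independent.
Hence the probability that some two non-consecutive sets touch is less than $4t^2q^2\kappa=L^{-q^2}$.
On the other hand, Jensen's inequality, used twice, and \eqref{eq:mass} give
\begin{align*}
\Pr[a_j\in N(F_i)\text{ for all }i,j]
&=\Ex\Bigl[\alpha\Bigl(\bigcap_iN(F_i)\Bigr)^{q}\Bigr]
\ge\Bigl(\sum_{a\in Y}\alpha(a)\Pr[a\in N(F)]^q\Bigr)^{q}\\
&\ge\bigl(\Ex\,\alpha(N(F))\bigr)^{q^2}\ge L^{-q^2}.
\end{align*}
So in some outcome each $B_i$ is connected and contains $a_i$ and $a_{i+1}$, while non-consecutive sets are anticomplete.
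This contradicts Proposition~\ref{prop:ring}.
\end{proof}

\subsection{Territories and their splitting}

Let $m=m(\ell)$ be as in Proposition~\ref{prop:array}, let $w=w(\ell,m)$ be as in Proposition~\ref{prop:hit}, and set
$$\Delta:=mw+m,\qquad g:=m\Delta+m,\qquad w':=w+m^2w.$$

A \emph{guard} for a set $C$ is a pair $(O,K)$, where $O$ is a connected set anticomplete to $C$, and $K$ is $mw$-simple and safe for $C$.
A family of guards \emph{covers} a vertex $u$ if at least one of the following holds:
\begin{enumerate}[label=(g\arabic*)]
\item\label{g1} $u\in N(O)\cap K$ for some guard $(O,K)$ of the family;
\item\label{g2} $u\in N(O)$ for at least $q$ guards $(O,K)$ of the family.
\end{enumerate}
A \emph{guard system} for $C$ is a family of guards for $C$ that covers every vertex of $N(C)$, and whose sets $O$ are pairwise anticomplete.
A \emph{territory} is a closed connected set that has a guard system with at most $g$ guards.
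For instance, every component of $I$ is a territory, with the empty guard system.

The sets $O$ need not have short descriptions.
The point of the definition is that the covered vertices nevertheless lie in a simple set.
This is immediate for \ref{g1}, and follows from Proposition~\ref{prop:common} for \ref{g2}.
We can now state the second main structural result.

\begin{proposition}\label{prop:split}
Every territory $C$ has a $w'$-cut such that each part containing a node is contained in a territory with fewer vertices than $C$.
\end{proposition}

\begin{proof}
Fix a guard system for $C$ with at most $g$ guards, and call them the \emph{old} guards.
Call a subset of $C$ \emph{small} if it contains no node or is contained in a territory with fewer vertices than $C$, and \emph{large} otherwise.
Subsets of small sets are small.
All cuts in this proof are cuts of $C$.

\begin{claim}\label{claim:few}
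Every $mw$-cut has fewer than $m$ large parts.
\end{claim}

\begin{cpf}[Proof of Claim~\ref{claim:few}]
Suppose that $T_1,\dots,T_m$ are distinct large parts of an $mw$-cut $(A,Q)$.
Choose an inclusion-minimal $A'\subseteq A\cap C$ such that $T_1,\dots,T_m$ lie in distinct components of $C\setminus(A'\cup N[Q])$, and call these components $C_1,\dots,C_m$.
By minimality, every vertex of $A'$ has neighbors in at least two of them.
Each $C_j$ is closed by Proposition~\ref{prop:closed}(ii), and has fewer vertices than $C$.
Since $T_j$ is large, $C_j$ is not a territory.

Fix $j$.
The old guards are guards for $C_j$, because $C_j\subseteq C$.
We add the \emph{new} guards
$$(\{z\},N(z))\quad\text{for }z\in Q,\qquad\qquad (C_{j'},A)\quad\text{for }j'\ne j.$$
There are at most $\Delta$ of them.
They are guards for $C_j$, since $C_j$ avoids $N[Q]$, is anticomplete to every other $C_{j'}$, and $A$ is safe for $C_j$.
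The sets $\{z\}$ and $C_{j'}$ are pairwise anticomplete.
They lie in $C$, so they are also anticomplete to the sets $O$ of the old guards.

A vertex of $N(C_j)$ lies in $N(C)$, in $N(Q)$, or in $A'$.
In the first case the old guards cover it.
In the second case it satisfies \ref{g1} for some guard $(\{z\},N(z))$, and in the third case for some guard $(C_{j'},A)$.
Thus the old and new guards together form a guard system for $C_j$.

Let $J_j$ be an inclusion-minimal set of old guards that, together with all the new guards, forms a guard system for $C_j$.
As $C_j$ is not a territory, $|J_j|>g-\Delta$.
In particular, $J_j$ omits fewer than $\Delta$ old guards.
Hence $J_1\cap\dots\cap J_m$ contains at least $g-m\Delta=m$ guards, say $(O_1,K_1),\dots,(O_m,K_m)$.

By the minimality of $J_j$, for every $i$ some vertex $u_{ij}\in N(C_j)$ ceases to be covered when $(O_i,K_i)$ is removed from this system for $C_j$.
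It was covered before, so $u_{ij}\in N(O_i)$.
It violates \ref{g2} afterwards, so it has neighbors in at most $q-1$ of the sets $O_{i'}$ with $i'\ne i$ and $C_{j'}$ with $j'\ne j$.
Altogether, each $u_{ij}$ has neighbors in at most $q+1$ of the sets $O_1,\dots,O_m,C_1,\dots,C_m$.
This contradicts Proposition~\ref{prop:array}.
\end{cpf}

Call a set $T$ \emph{resistant} if it is a part of some $w$-cut and, for every $mw$-cut $(A,Q)$, some component of $T\setminus(A\cup N[Q])$ is large.
A resistant set is connected and contains a node.

Suppose that $T_1,\dots,T_m$ are pairwise anticomplete resistant sets.
For each $j$ take a $w$-cut that has $T_j$ as a part, and let $(A,Q)$ be the union of these $m$ cuts.
Every component of $T_j\setminus(A\cup N[Q])$ is a part of $(A,Q)$.
So this $mw$-cut has a large part inside each $T_j$, contrary to Claim~\ref{claim:few}.

Proposition~\ref{prop:hit} therefore gives a $w$-cut $(A_0,Q_0)$ such that $A_0\cup N[Q_0]$ meets every resistant set.
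None of the parts of this cut is resistant, and by Claim~\ref{claim:few} fewer than $m$ of them are large.
For each large part $T$, choose an $mw$-cut $(A_T,Q_T)$ such that all components of $T\setminus(A_T\cup N[Q_T])$ are small.
The union of these cuts and $(A_0,Q_0)$ is a $w'$-cut whose parts are all small.
\end{proof}

\subsection{Correctness of the algorithm}

Let $c$ be as in Proposition~\ref{prop:common}, and set
$$k:=gmw+c\,2^g+3w'.$$
This number depends only on $\ell$.

\begin{proposition}\label{prop:correct}
If $G$ has no $\beta$-cycle of length greater than $\ell$, then \textup{\texttt{Splice}}$(G,p,k)$ returns $x^*$.
\end{proposition}

\begin{proof}
We prove by induction on $i=0,\dots,n$ that, for every territory $C$ with $|C|\le i$, some $x\in\cX_i$ satisfies $x|_C=x^*|_C$.
Territories are non-empty, so there is nothing to prove for $i=0$.

Let $C$ be a territory with $|C|\le i$.
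Fix a guard system for $C$ with at most $g$ guards, and let $(A,Q)$ be the cut given by Proposition~\ref{prop:split}.
Let $\bar A$ be the union of $A$ and of the sets $K$ of all the guards.
This set is safe for $C$.
Apply Proposition~\ref{prop:common} to every $q$ of the sets $O$, and let $R$ be the union of the resulting sets.
Then $|R|\le c\,2^g$, and $R$ is anticomplete to $C$.
Define
$$U:=\bar A\ \cup\ N[Q]\ \cup\ \bigcup_{y\in R}N(y).$$
The three sets on the right are $(gmw+w')$-simple, $2w'$-simple, and $c\,2^g$-simple, respectively.
So $(U,Q)$ is a $k$-guess.
We show that $x:=x^{i,U,Q}$ agrees with $x^*$ on $C$.

A vertex of $N(C)$ lies in $\bar A$ if it satisfies \ref{g1}, and has a neighbor in $R$ if it satisfies \ref{g2}.
Since $R$ is anticomplete to $C$, we obtain
\begin{equation}\label{eq:U}
N(C)\subseteq U,\qquad U\cap C=(\bar A\cup N[Q])\cap C.
\end{equation}

Let $v$ be a node of $C$.
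If $v\in U$, then $v\in Q$ or $v\in\bar A$, because $N(Q)$ consists of edges.
In the first case $x^*_v=0$.
In the second case $x^*_v=1$, and in particular $v\notin Q$.
Either way, line~\ref{line:fix} sets $x_v=x^*_v$.

If $v\notin U$, let $T$ be the component of $(V\cup E)\setminus U$ containing $v$.
By \eqref{eq:U}, $T$ is a component of $C\setminus(\bar A\cup N[Q])$.
Hence $T$ is closed, by Proposition~\ref{prop:closed}(ii).
Moreover, $T$ lies in a part of $(A,Q)$ that contains a node, and so in a territory with at most $i-1$ vertices.
By induction, $x^*|_T$ is among the candidates in line~\ref{line:copy}.
By Proposition~\ref{prop:closed}(i) it is the one selected.
Thus $x_v=x^*_v$, and the induction is complete.

Every component $T$ of $I$ is a territory with at most $n$ vertices.
So in round $n+1$, for the guess $(\emptyset,\emptyset)$, the vector $x^*|_T$ is a candidate in line~\ref{line:copy} and is selected.
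Therefore $x^{n+1,\emptyset,\emptyset}=x^*$.
\end{proof}

\subsection{Analysis of the running time}

\begin{proposition}\label{prop:time}
The algorithm \textup{\texttt{Splice}}$(G,p,k)$ performs $(n+1)^{O(k^2)}$ operations.
For fixed $k$ it is strongly polynomial.
\end{proposition}

\begin{proof}
A $k$-guess is specified by $O(k^2)$ vertices.
So the number $\Gamma$ of guesses is $(n+1)^{O(k^2)}$, and they can be listed within the same bound.
Each pool has at most $\Gamma$ vectors.
For one guess, the components are found in $O(n^2)$ operations.
Evaluating one pool vector on all of them, and comparing it with the best candidates so far, takes $O(n^2)$ more.
The $n+1$ rounds thus take $O(n^3\Gamma^2)$ operations.

The pools store only binary vectors, and the profits are never modified.
Every number computed from the profits is the sum of a subset of them, so its size is polynomial in the size of the input.
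\end{proof}

Propositions~\ref{prop:correct} and~\ref{prop:time} prove Theorem~\ref{thm:main}.

We end the section by relating the method to earlier graph algorithms.
The idea of running a dynamic program on supersets of unknown separators, with lexicographic tie-breaking to keep partial solutions consistent, is due to Abrishami, Chudnovsky, Pilipczuk, Rz\k{a}\.zewski and Seymour \cite{AbrEtAl24}.
Splitting a region while keeping its boundary bounded goes back to the treewidth approximation of Robertson and Seymour \cite{RobSey95}.
Hoang \cite{Hoa26} combines that scheme with a hitting statement for pairwise touching connected sets, in which cliques play the role of our pieces, to find maximum independent sets in even-hole-free graphs.
For independent sets in graphs without long induced cycles, a quasi-polynomial branching algorithm is given in \cite{GarEtAl21}.
Our contributions are Propositions~\ref{prop:hit} and~\ref{prop:split}.
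They deal with a difficulty of \eqref{pb} that does not arise for independent sets: a subproblem cannot simply discard a monomial that vanishes at $x^*$, unless a zero outside the subproblem makes it vanish.

\section{Hardness when the cycle length is a parameter}
\label{sec:hard}

We reduce from the problem of deciding whether a graph has a clique of size $h$.
This problem is $\mathrm{W}[1]$-hard with parameter $h$ \cite{DowFel95}.
Under the Exponential Time Hypothesis, it cannot be solved in time $f(h)\nu^{o(h)}$ on graphs with $\nu$ vertices, for any function $f$ \cite{CheEtAl06}.
Theorem~\ref{thm:hard} therefore follows from the next proposition.

\begin{proposition}
Given a simple graph $H$ on $\{1,\dots,\nu\}$ and an integer $h$ with $2\le h\le\nu$, one can construct in polynomial time an instance of \eqref{pb} such that:
\begin{enumerate}[label=(c\arabic*)]
\item\label{c1} every $\beta$-cycle has length at most $3h$;
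\item\label{c2} the optimal value is at least $\binom h2$ if and only if $H$ has a clique of size $h$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $V_i:=\{i\}\times\{1,\dots,\nu\}$ for $i=1,\dots,h$, and let $V$ be the union of these sets.
For all $i<j$ and every ordered pair $(a,b)$ of adjacent vertices of $H$, add the edge $(V_i\cup V_j)\setminus\{(i,a),(j,b)\}$ with profit $1$.
For every $i$, add the edge $V_i$ with profit $-h^2\nu^2$.

If a $\beta$-cycle has a node in $V_i$, then one of its edges meets $V_i$.
This edge misses at most one node of $V_i$ and contains only two nodes of the cycle.
So the cycle has at most three nodes in $V_i$, which gives \ref{c1}.

A binary vector that is one on all of some $V_i$ has negative objective value.
For any other binary vector and any $i<j$, at most one monomial created for the pair $i,j$ equals one.
This happens exactly when the vector has a unique zero entry $(i,a)$ in $V_i$, a unique zero entry $(j,b)$ in $V_j$, and $a,b$ are adjacent in $H$.
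This gives \ref{c2}.
\end{proof}

\section{Comparison with elimination schemes}
\label{sec:compare}

A non-empty set $X$ of nodes is a \emph{nest-set} if the sets $e\setminus X$, for the edges $e$ meeting $X$, are totally ordered by inclusion.
Its \emph{gap} is the maximum of $|X\setminus e|$ over these edges.
Consider all ways of removing every node of $G$ by repeatedly removing a nest-set of the current hypergraph.
The \emph{nest-set width} \cite{Lan21} is the least achievable bound on the sizes of the removed sets.
The \emph{nest-set gap} \cite{dPKhaBeyond} is the least achievable bound on their gaps, and it is smaller than the nest-set width.

\begin{proposition}
A hypergraph of nest-set gap $\gamma$ has no $\beta$-cycle of length greater than $\gamma+3$.
On the other hand, for every $\nu\ge3$ there is a hypergraph $G_\nu$ with $2\nu$ nodes and $2\nu$ edges that has no $\beta$-cycle of length greater than $4$ and has nest-set gap at least $\nu-2$.
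\end{proposition}

\begin{proof}
Take a $\beta$-cycle of length $\lambda$, and let $X$ be the first removed nest-set that contains one of its nodes.
The cycle is still a $\beta$-cycle just before $X$ is removed.
By \cite[Lemma 4.2]{Lan21}, a nest-set that contains a node of a $\beta$-cycle contains all of its nodes except at most one.
An edge of the cycle that meets $X$ therefore misses at least $\lambda-3$ nodes of $X$.
Hence $\lambda\le\gamma+3$.

Let $A$ and $B$ be disjoint sets of $\nu$ nodes.
The edges of $G_\nu$ are $\{a\}\cup B$ for $a\in A$, and $A\cup\{b\}$ for $b\in B$.
Among three or more edges of the same kind, no node lies in exactly two, so every $\beta$-cycle uses edges of both kinds.
It thus has at most two nodes in $A$ and at most two in $B$.

Let $X$ be a nest-set of $G_\nu$.
By symmetry we may assume that it meets $B$.
Then all edges $\{a\}\cup B$ meet $X$, and the definition of nest-set forces $|A\setminus X|\le1$.
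Each of these edges misses at least $\nu-2$ nodes of $X$.
\end{proof}

The same hypergraphs lie outside other known classes.
The incidence graph of $G_\nu$ contains $K_{\nu,\nu}$, so its treewidth is at least $\nu$.
A locally union-bounded hypergraph in the sense of \cite{Bor26} must have a non-empty set $X$ of boundedly many nodes such that the sets $e\setminus X$, for the edges $e$ meeting $X$, have only polynomially many distinct unions.
In $G_\nu$, every non-empty $X$ gives at least $2^{\nu-|X|}$ such unions.

It remains open whether bounded $\beta$-cycle length also yields polynomial-size extended formulations of the multilinear polytope, and whether Theorem~\ref{thm:main} extends to monomials with complemented variables.

\end{document}
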